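# The Price of Not Tuning Curiosity: Error Exponents in Linear and Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper (Wang et al., 2024) pairs a curiosity-driven explorer with a bonus-free exploitation policy, so that the curiosity coefficient $\beta$ should need little tuning. We study how close any algorithm can come to that goal. We measure performance by the exponential rate at which the probability of returning a suboptimal policy decays with the budget. The *price* of an algorithm is the worst-case ratio between the rate of least-squares Hyper, tuned for each environment, and the algorithm's own rate.

In linear MDPs of dimension 4 and horizon 3 with $A$ actions, every algorithm has price $\Omega(A)$. Thus no bound in terms of dimension and horizon exists. In tabular MDPs with $d\ge310$ state–action pairs per step, horizon $H\ge100\log_2^2d$ and a unique optimal policy, the best price is $\Theta(dH)$. Hyper with a single schedule pays $2^{\Omega(H)}$ there. Throughout, $\beta$ grows with the budget, and the tuned agent must succeed by a positive margin. Our hard instances use extremely small probabilities and gaps.

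## 1 Introduction

A curiosity-driven agent maximizes $r+\beta b$, where $r$ is the task reward and $b$ is a novelty bonus. A small $\beta$ can trap it in a poor policy, and a large $\beta$ can keep it wandering. The useful range depends on the environment, so $\beta$ is usually found by a sweep.

Wang et al. [1] propose **Hyper** to reduce this dependence. It trains a second policy without the bonus and lets that policy control a random initial part of each episode. They state a polynomial sample bound in linear MDPs for one prescribed $\beta$, and they support robustness across $\beta$ by experiments. This leaves open how much robustness is possible, for Hyper or for any other method.

For bandits the known answer is encouraging. An optimistic explorer followed by a greedy recommendation is the UCB-E algorithm. Its optimally tuned guarantee can be matched without tuning, up to a factor logarithmic in the number of arms [2], and this factor is necessary [3]. One might expect the same in MDPs, since $\beta$ is a single number.

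We show that this number can be worth far more. In suitable MDPs, varying $\beta$ directs the explorer to any one of many mutually exclusive experiments. An untuned algorithm must divide its budget among them.

With the price defined in Section 2, our contributions are these:

- **Linear MDPs.** At dimension 4 and horizon 3, every algorithm has price $\Omega(A)$ with $A$ actions. The tuned agent in this result uses no repositioning.
- **Tabular MDPs.** For $d\ge310$ and $H\ge100\log_2^2d$, every algorithm has price $\Omega(dH)$, even with two actions. The separation holds at finite budgets and for every truncation probability $p\ge1/H$.
- **A matching algorithm.** On tabular MDPs with a unique optimal policy, an algorithm that ignores rewards while exploring has price at most $2dH$. It is not computationally efficient. For $d,H$ as above, Hyper with any single schedule $\beta_K\to\infty$ has price $2^{\Omega(H)}$.

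## 2 Preliminaries

We consider finite, undiscounted episodic MDPs with horizon $H$, a fixed initial state $s_1$ and deterministic rewards in $[0,1]$. Each step has its own states, and action sets may depend on the state. A *pair* is $y=(s,a)$, and $P_y$ is its next-state distribution.

In a *linear MDP* [4], $P_y$ and $r(y)$ are, at each step, linear in a known feature $\phi(y)\in\mathbb R^d$. Our examples have features in the probability simplex and satisfy the normalization of [1, 4]. A *tabular MDP of width $d$* has at most $d$ pairs per step, with one-hot features.

**Hyper.** Given the transitions $(\phi_i,r_i,s_i')$ observed at a step, put

$$\Lambda=I+\sum_i\phi_i\phi_i^\top,\qquad \|v\|=\sqrt{v^\top\Lambda^{-1}v},\qquad (\mathcal LV)(y)=\phi(y)^\top\Lambda^{-1}\sum_i\phi_i\big(r_i+V(s_i')\big).$$

Linear-UCB-Hyper [1] fits, backwards in time,

$$Q=\operatorname{clip}_{[0,H]}(\mathcal LV),\qquad \hat Q=\operatorname{clip}_{[0,H]}\big(\mathcal L\hat V+\beta\|\phi\|\big),$$

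where $V=\max_aQ$ and $\hat V=\max_a\hat Q$. The *exploitation policy* is greedy for $Q$, and the *explorer* is greedy for $\hat Q$.

Each episode draws $L$ with $\Pr(L=l)=p(1-p)^l$ for $l\ge0$. The exploitation policy acts for $L$ steps, and the explorer acts afterwards. Both functions are refitted after episodes with $L=0$. After $K$ episodes, the exploitation policy is returned.

We adopt three conventions. A refit uses all completed episodes. Ties are broken uniformly at random in each episode. We allow $p=1$, which is decoupling without repositioning. In the tabular case, with the counts $n$ of the current fit,

$$(\mathcal LV)(y)=\frac{n(y)r(y)+\sum_{s'}n(y,s')V(s')}{n(y)+1},\qquad\|\phi(y)\|=\frac1{\sqrt{n(y)+1}}.$$

**The price of not tuning.** An algorithm $\mathfrak A$ knows the states, actions, features and budget $K$, and returns a deterministic policy. Its error exponent on an MDP $\nu$ is

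$$e(\mathfrak A,\nu)=\liminf_{K\to\infty}-\tfrac1K\log\Pr\nolimits_\nu(\text{the returned policy is suboptimal from }s_1).$$

The *learned value* of a policy $\pi$ is the value at $s_1$ given by the recursion for $Q$, with $\pi$ in place of the maximum. A run of Hyper *succeeds with margin* $\Gamma>0$ if, in its final fit, every suboptimal deterministic policy has learned value at most $V(s_1)-\Gamma$. The returned policy is then optimal. Define

$$e^\star(\nu)=\sup_{p\in(0,1],\ \beta_K\to\infty,\ \Gamma>0}\ \liminf_{K\to\infty}-\tfrac1K\log\Pr\nolimits_\nu(\text{Hyper does not succeed with margin }\Gamma).$$

The margin and the condition $\beta_K\to\infty$ deny the tuned agent credit for a lucky tie or for never exploring. They make our lower bounds stronger, and our upper bound uses both.

The **price** of $\mathfrak A$ on a class of MDPs is the infimum of all $C>0$ such that $e^\star(\nu)\le C\,e(\mathfrak A,\nu)$ throughout the class. It is infinite if no such $C$ exists. It measures the extra budget needed to match the tuned agent at high confidence.

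Prices are always taken over MDPs with a *unique optimal policy*. This means that all optimal deterministic policies agree on the states they visit.

## 3 Warm-up Example

This section gives intuition only.

Consider a fork. The left action pays $\Delta$. The right action pays nothing and enters a corridor of $\ell$ pairs, each of which carries a bonus. After $n$ visits to the fork, the natural bonus scale is $b=\beta/\sqrt n$.

If $\ell b\ll\Delta$, the explorer almost always turns left. If $b\ge\Delta$, it keeps

$$\Delta+\beta/\sqrt{n_{\rm left}}\approx\ell\beta/\sqrt{n_{\rm right}},$$

so only about an $\ell^{-2}$ fraction of the visits turn left. The fork therefore compares $\beta$ with a threshold.

Now let each branch continue to another fork with a small probability $q$. The bonuses there are larger by $q^{-1/2}$, but they enter the parent's value with weight $q$. Their net effect on the parent is of order $\sqrt q$. Forks can thus be composed into a binary search tree in which $\beta$ selects a leaf.

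Linear features allow many more experiments than dimensions. Suppose that action $\theta$ reaches a goal with probability $\theta^3+\delta\theta$. Its information for distinguishing $\delta$ from $0$ is of order $\min(\delta\theta,\delta^2/\theta)$, which peaks at $\theta\approx\sqrt\delta$. Each scale of $\delta$ needs its own action. Suitable action costs again let $\beta$ make the selection.

## 4 Theoretical Results

**Theorem 4.1 (Linear MDPs).** For every $A\ge6$ there is a finite class of linear MDPs with dimension 4, horizon 3, five states and at most $A$ actions per state, on which every algorithm has price at least $10^{-6}A$. This holds even if $e^\star$ is restricted to $p=1$.

Consequently, on all finite linear MDPs of this dimension and horizon, every algorithm has infinite price.

**Theorem 4.2 (Tabular lower bound).** Let $d\ge310$ and $H\ge100\log_2^2d$. There are $M\ge dH/2500$ tabular MDPs $\nu_x$ of width $d$ and horizon $H$, with common states and at most two actions per state, and positive numbers $\zeta$ and $\tau_x$, such that for every $K$:

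1. For every $p\in[1/H,1]$ and $\beta\in[\tau_x\sqrt K,2\tau_x\sqrt K]$, Hyper succeeds on $\nu_x$ with margin $\zeta/200$, except with probability at most $2e^{-\zeta K/80}$.
2. Every algorithm returns a suboptimal policy on some $\nu_x$ with probability at least $\frac12e^{-4\zeta K/M}$.

In particular, every algorithm has price at least $10^{-6}dH$.

A grid of ratio two contains a good coefficient, so the tuning need not be precise. Every suboptimal deterministic policy in these instances loses more than $\zeta/2$. The separation therefore also applies to finding a $\zeta/2$-optimal deterministic policy.

**Theorem 4.3 (Tabular upper bound).** For all $d$ and $H$, Algorithm 1 has price at most $2dH$ on tabular MDPs of width $d$ and horizon $H$ with a unique optimal policy.

**Proposition 4.4 (Hyper without tuning).** Let $d,H$ be as in Theorem 4.2. Fix $p\in(0,1]$ and a schedule $\beta_K\to\infty$, which may depend on $d$ and $H$ but not otherwise on the MDP. Then Hyper has price at least $2^{H/4}/160$ on the class of Theorem 4.3.

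The next section gives the constructions. The proofs are in the appendices.

## 5 Steering & Covering

### 5.1 Steering with Linear Features

Let $M=A-3$ and $\varepsilon=10^{-7}$. Index the arms by $a\in\{-1,0,\dots,M+1\}$. Put $\theta_{-1}=u_{-1}=0$, and $\theta_a=\varepsilon^{M+2-a}$ for $a\ge0$. Starting from $u_{M+1}=\varepsilon$, define for $x=M,\dots,1$

$$\delta_x=\theta_xu_{x+1}/M,\qquad\xi_x=\theta_x\delta_x,\qquad u_x=\xi_x^3.$$

Finally, set $\rho=u_1^3$ and $u_0=\rho^2$. The probability $q>0$ is chosen small in terms of $M$ in Appendix A.

- **Step 1.** The only action has feature $e_1$ and reward 0. It leads to a state $z$ with probability $q$, and otherwise to $z'$.
- **Step 2, state $z$.** Arm $a$ has feature $\phi_a=(1-\theta_a-u_a,\ \theta_a,\ u_a,\ 0)$ and reward $1-u_a$. It reaches the goal with probability $u_a+\delta\theta_a$, and otherwise the sink.
- **Step 2, state $z'$.** The only action has feature $e_4$ and reward 0. It reaches the goal and the sink with equal probability.
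- **Step 3.** The goal has feature $e_1$ and reward $\rho$. The sink has feature $e_2$ and reward 0.

Let $\nu_0$ have $\delta=0$, and let $\nu_x$ have $\delta=\delta_x$ for $1\le x\le M$. Arm $a$ has value $1-u_a+\rho(u_a+\delta\theta_a)$. Hence arm $-1$ is uniquely optimal in $\nu_0$, and arm $0$ is uniquely optimal in every $\nu_x$ with $x\ge1$. The other arms are costly experiments about $\delta$.

### 5.2 Steering through a Tree

Take a full binary tree with $M\ge2$ leaves. Give each fork $v$ an integer $\ell_v\ge100$, such that along every root-to-leaf path

$$\sum_{v\text{ where the path turns right}}\ell_v^{-2}\le1/2560.\tag{1}$$

The root has level 1, and $t(u)$ denotes the level of a vertex $u$. Every step of the MDP has a sink state, which leads to the next sink. Every step after the first also has a goal state, which pays 1 and leads to the next sink. A *gate* is a transition that continues with probability $q$ and otherwise enters the sink. Unspecified rewards are zero, and only forks have two actions.

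- An episode begins with a chain of $\lceil H/4\rceil$ states, the last of which has a gate to the root.
- At a fork $v$, the left action pays $\Delta_v$ and has a gate to the left child.
- The right action is the first of a deterministic corridor of $\ell_v$ pairs. The last of these has a gate to the right child.
- In $\nu_x$, leaf $x$ reaches a goal with probability $\xi_x=\zeta/q^{t(x)}$. All remaining leaf transitions enter the sink. In the auxiliary MDP $\nu_0$, no leaf reaches a goal.

The pairs of a fork and of its corridor have the level of that fork. Let $N$ be the total number of pairs. Number the vertices $i(u)\in\{1,\dots,2M-1\}$ so that each fork comes after its left subtree and before its right subtree. Set

$$\alpha=\frac1{32N},\qquad B=\frac{20H}{\sqrt\alpha},\qquad 0<q\le B^{-4M-6},\qquad\zeta=q^{H+1},$$

$$\tau_u=\frac{\zeta q^{H/2}}{400H}\,B^{\,i(u)-2M},\qquad\Delta_v=\tau_v\,q^{-t(v)/2}.$$

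The fork rewards along any path sum to at most $\zeta/400$. A policy leading to $x$ has value at least $\zeta$ in $\nu_x$, so it is the unique optimal policy.

### 5.3 Covering without Rewards

An untuned algorithm should give every pair a $1/N$ share of the visits that pair could receive. The difficulty is that error exponents depend on rare runs, in which the observed dynamics are misleading. We therefore enforce coverage on *every* run, using calibrated forecasts of the dynamics.

Let $\mathcal P$ be the product of simplices of all transition kernels, with one terminal state after step $H$. Let $w_P^\sigma(y)$ be the probability that a randomized Markov policy $\sigma$ visits $y$ under $P$. Put $W_P(y)=\max_\sigma w_P^\sigma(y)$.

For $\eta\in(0,1)$, let $P^\eta$ mix each row of $P$ with the uniform distribution, which gets weight $\eta$. Let $\sigma_\eta(P)$ maximize $\prod_yw^\sigma_{P^\eta}(y)$. By Lemma C.2, this maximizer is unique and continuous in $P$.

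By compactness, there are a finite continuous partition of unity $(\omega_j)$ on $\mathcal P$ and kernels $P^j$ with the following property. If $\omega_j(P)>0$, then $P$ and $\sigma_\eta(P)$ are entrywise within $\eta$ of $P^j$ and $\sigma_\eta(P^j)$.

Put $m=T=\lfloor\sqrt K\rfloor$. Let $\eta=\eta_K\to0$ so slowly that the partition has at most $T^{1/8}$ members for large $K$.

> **Algorithm 1: Calibrated Cover**
>
> Initialize arrays $R_j(y,s')=0$. For each batch $t=1,\dots,T$:
>
> 1. **Forecast.** Let $G(P)=\sum_j\omega_j(P)R_j$. Choose $F_t\in\mathcal P$ with $\langle G(F_t),P-F_t\rangle\le0$ for all $P\in\mathcal P$.
> 2. **Cover.** Play $m$ episodes, tracking $\sigma=\sigma_\eta(F_t)$. On the $i$-th visit to $s$ in this batch, choose an action $a$ that maximizes $i\sigma(a|s)$ minus the number of earlier plays of $(s,a)$ in the batch.
> 3. **Record.** Let $z_t(y,s')$ be the batch's transition counts divided by $m$, and let $z_t(y)=\sum_{s'}z_t(y,s')$. For each $j$, add $\omega_j(F_t)\,[z_t(y,s')-z_t(y)F_{t,y}(s')]$ to $R_j(y,s')$.
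>
> Let $\pi_j$ be an optimal deterministic policy for $P^j$ and the observed rewards, with unobserved rewards set to zero. At each state, return the action that wins the vote of the $\pi_j$ with weights $\lambda_j=\sum_t\omega_j(F_t)$.

The forecast exists by Brouwer's theorem, as a fixed point of $P\mapsto\operatorname{proj}_{\mathcal P}(P+G(P))$.

## 6 Related Work

Separate exploration and exploitation policies were studied experimentally in [5, 6]. Hyper [1] adds repositioning and builds its linear version on LSVI-UCB [4]. Our results concern comparison with the best tuning on each instance. They neither use nor contradict worst-case polynomial sample bounds.

The closest lower bound is that of Carpentier and Locatelli [3], which shows that the logarithmic loss relative to the guarantee of tuned UCB-E [2] is unavoidable. Yang and Tan [7] carry their construction over to linear bandits. We use the same pattern of one null instance and many alternatives. The loss we obtain is linear in the size of a tabular MDP, and unbounded at fixed dimension.

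Our price is a difficulty ratio in the sense of Komiyama et al. [8] and Degenne [9]; see also [10]. Degenne shows that uniform sampling is within the number of arms of the best static allocation. He also shows that this is tight for testing whether all means exceed a threshold. His oracle chooses a whole allocation vector. In our lower bounds, the oracle chooses one coefficient of a fixed algorithm, and the main work is to show that this suffices. Theorem 4.3 is an analogue of his upper bound for unknown dynamics, where allocations cannot be prescribed. Hu et al. [11] also study data collection in RL through large deviations.

Balagopalan et al. [12] convert fixed-confidence guarantees into fixed-budget ones, at a loss logarithmic in the budget. This does not conflict with our bounds. Our benchmark is different, and our instances need exponentially large budgets.

A reward hidden at one leaf of a tree is a standard lower-bound device [13]. The covering policy in Section 5.3 uses the Kiefer–Wolfowitz argument, which Li et al. [14] apply to occupancies. The fixed-point forecast comes from deterministic calibration [15, 16].

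## 7 Conclusion

Measured by error exponents against tuned Hyper, robustness in tabular MDPs can be improved from a price exponential in $H$ to $\Theta(dH)$, and no further, in the range of Theorem 4.2. In linear MDPs, dimension and horizon do not bound the price at all.

These are worst-case results with extreme separations of scale, and they do not predict behavior on typical benchmarks. We have not shown that Theorem 4.1 holds for a prescribed $p<1$, or that price $O(dH)$ is attainable in polynomial time.

## A Proof of the Linear Lower Bound

We use the family of Section 5.1.

**Lemma A.1 (No experiment serves many scales).** If $e(\mathfrak A,\nu_0)>0$, then $e(\mathfrak A,\nu_x)\le5q\xi_x/M$ for some $x\ge1$.

*Proof.* Let $k_x(a)$ be the KL divergence of the transition of arm $a$ under $\nu_0$ from that under $\nu_x$. Then $k_x(-1)=0$. For $a\ge0$, the $\chi^2$ bound gives

$$k_x(a)\le\frac{2(\delta_x\theta_a)^2}{u_a+\delta_x\theta_a}\le\begin{cases}2\xi_x\varepsilon^{x-a},&a\le x,\\2\delta_x^2/u_{x+1}=2\xi_x/M,&a>x.\end{cases}$$

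Hence $\sum_xk_x(a)/\xi_x\le5$ for every arm.

The expected number of pulls is $qK$. So for each $K$, some $x$ satisfies $\sum_a\mathbb E_0[n(a)]k_x(a)\le5qK\xi_x/M$. One $x$ does so for infinitely many $K$. The event that arm $-1$ is returned has $\nu_0$-probability tending to 1, and it is an error in $\nu_x$. Apply Lemma D.2. ∎

**Lemma A.2 (The null instance).** $e^\star(\nu_0)>0$.

*Proof.* Take $p=1$ and $\beta=K$. Lemma D.3(i) gives $|\mathcal L\hat V|\le4\sqrt K\|\phi\|$. Also $\|\phi\|\ge1/(2\sqrt{K+1})$. For large $K$, every $\hat Q$ therefore equals 3, and the arms are chosen uniformly.

The episodes are then i.i.d., and the expected Gram matrices are nonsingular on the span of the features in use. By Hoeffding's inequality, all learned values are within any fixed tolerance of the true values, except with exponentially small probability. ∎

**Lemma A.3 (Tuning selects the experiment).** If $q$ is small enough in terms of $M$, then $e^\star(\nu_x)\ge10^{-5}q\xi_x$ for every $x\ge1$.

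*Proof.* Put $n=qK$, $p=1$ and $\beta=u_x\sqrt n$, and let $K$ be large. Call the first $\lceil\sqrt qK\rceil$ episodes the *opening*. Consider these events:

- **(a)** The state $z$ is visited between $n/2$ and $2n$ times.
- **(b)** The opening has at most $\xi_1^4n$ visits to $z$. It has at least $\sqrt qK/8$ visits to each of the goal and the sink.
- **(c)** For every integer $m\in[n/5400,2n]$, the first $m$ pulls of arm $x$, if they occur, reach the goal at least $m\xi_x/2$ times.
- **(d)** Among the first $2n$ pulls of arms $a<x$, at most $10^{-5}\xi_xn$ reach the goal.

We bound their failure probabilities by Lemma D.1. For (a), the bound is $2e^{-n/8}$. For (b), it is

$$(2e\sqrt q/\xi_1^4)^{\xi_1^4n}+2e^{-\sqrt qK/32}\le3e^{-n}$$

when $q$ is small. For (c), it is $2ne^{-\xi_xn/43200}$. Every arm $a<x$ has goal probability at most $2\varepsilon\xi_x$, so for (d) it is $e^{-10^{-5}\xi_xn}$.

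It remains to show that (a)–(d) imply success with a margin independent of $K$. The feature of $z'$ is orthogonal to the arms, so we work with the first three coordinates.

*Step 1: the explorer's index.* After the opening, both bonuses at step 3 are at most $\sqrt8\,u_xq^{1/4}$, which is at most $\rho$ for small $q$. Thus $v:=\hat V(\text{sink})\le\rho$ and $\hat V(\text{goal})\le2\rho$.

The regression target of a pull of arm $a$ is then within $2\rho$ of $1-u_a+v=\langle(1+v,1+v,v),\phi_a\rangle$. By Lemma D.3(i) and (ii), the prediction at arm $a$ differs from $1-u_a+v$ by at most

$$(2+2\rho\sqrt{2n})\|\phi_a\|\le\tfrac12\beta\|\phi_a\|.$$

The unclipped index $U_a$ therefore satisfies

$$\tfrac12\beta\|\phi_a\|\le U_a-(1-u_a+v)\le\tfrac32\beta\|\phi_a\|.\tag{2}$$

*Step 2: costly arms are rarely pulled.* An arm with $m$ earlier pulls has $\|\phi_a\|\le m^{-1/2}$. Since $U_{-1}\ge1+v$, an arm $a>x$ is pulled after the opening only if

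$$m\le\frac{9\beta^2}{4u_a^2}\le\frac{3n\xi_x^4}{M^2}.$$

Here we used $u_{x+1}\ge M\xi_x$. Including the opening, the arms $a>x$ receive at most $5\xi_x^4n$ pulls in total.

By (2), $U_a\ge3$ requires $m\le\beta^2$. So at most $(M+3)(\beta^2+1)\le\varepsilon n$ pulls after the opening have $U_a\ge3$. At least $2n/5$ pulls therefore occur after the opening, use an arm $a\le x$, and have $U_a<3$. Call these pulls *regular*.

*Step 3: the design at scale $x$.* Define

$$\psi_0=(1,0,0),\qquad\psi_1=\theta_x(-1,1,0),\qquad\psi_2=u_x(-1,0,1),\qquad g=\max_j\|\psi_j\|.$$

Then $\phi_a=\psi_0+(\theta_a/\theta_x)\psi_1+(u_a/u_x)\psi_2$. For $a<x$, the last two coefficients lie in $[0,\varepsilon]$.

One of the groups $\{x\}$ and $\{a:a<x\}$ receives at least $n/5$ regular pulls. Consider the last such pull, and let $a$ be its arm. The group has at least $n/6$ earlier pulls. Comparing $\phi_a$ with their average and using Lemma D.3(iii) gives

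$$\|\phi_a\|\le\sqrt{6/n}+2\varepsilon g.$$

As $0<U_a<3$, we have $U_b\le U_a$ for every arm $b$. By (2), $\|\phi_b\|\le3\|\phi_a\|+2u_b/\beta$.

Put $X=3\|\phi_a\|+2/\sqrt n$. Taking $b=-1$, $x$ and $x+1$ shows that each of

$$\psi_0,\qquad\psi_0+\psi_1+\psi_2,\qquad s\psi_0+(s/\varepsilon)\psi_1+\psi_2$$

has norm at most $X$, where $s=u_x/u_{x+1}\le\varepsilon^2$. Consequently

$$g\le3X+2\varepsilon g\le(9\sqrt6+6)/\sqrt n+20\varepsilon g,$$

so $g\le30/\sqrt n$. This bound persists as more data arrive.

*Step 4: the final estimate.* For a sequence $f$ indexed by the pulls, put $T_j(f)=\psi_j^\top\Lambda^{-1}\sum_i\phi_{a_i}f_i$. Lemma D.3(i) gives $|T_j(f)|\le g|f|_2$.

For $f_i=\theta_{a_i}/\theta_x$, Lemma D.3(ii) gives $T_1(f)=1+o(1)$. The Euclidean distance from this sequence to the indicator of arm $x$ is at most

$$\varepsilon\sqrt{2n}+\sqrt{5n}\,\xi_x^2/\theta_x\le2\varepsilon\sqrt n.$$

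Hence the $n_x$ pulls of arm $x$ have total weight at least $1/2$ in $T_1$, shared equally among them.

Each pull of an arm $a\le x$ has weight at most $3g^2\le2700/n$ in absolute value. So $n_x\ge n/5400$, and (c) applies. Let $Y$ be the sequence of goal indicators. Splitting it into the arms $a=x$, $a<x$ and $a>x$ gives

$$T_1(Y)\ge\frac{\xi_x}4-0.027\,\xi_x-30\sqrt5\,\xi_x^2\ge\frac{\xi_x}5.$$

Also $|T_j(Y)|\le g\sqrt{2n}\le43$ for each $j$.

The exploitation fit has $V(\text{sink})=0$ and $\rho':=V(\text{goal})\in[\rho/2,\rho]$. Its predictions at the arms are close to 1, so clipping is inactive, and

$$Q(a)-Q(-1)=-u_a+\rho'\Big(\frac{\theta_a}{\theta_x}T_1(Y)+\frac{u_a}{u_x}T_2(Y)\Big)+o(1).$$

Up to the uniform $o(1)$ term, this is at most $-u_1+86\rho/u_1<0$ for $a\ge1$. For $a=0$, it is at least $\rho\varepsilon\xi_1/10-2\rho^2>0$.

Thus arm 0 wins by a fixed margin. The regression at step 1 multiplies this margin by at least $q/3$. ∎

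*Proof of Theorem 4.1.* By Lemma A.2, an algorithm of finite price has $e(\mathfrak A,\nu_0)>0$. Lemmas A.1 and A.3 then give price at least $2\cdot10^{-6}M\ge10^{-6}A$. ∎

## B Proofs of the Tabular Lower Bounds

We use the construction of Section 5.2, for any tree that satisfies (1) and fits in the horizon.

**Lemma B.1 (Tuning selects the leaf).** Statement 1 of Theorem 4.2 holds for every leaf $x$.

*Proof.* The bound is trivial for $K<1/\zeta$, so assume $K\ge1/\zeta$. Put $\tau=\beta/\sqrt K$ and $b_t=\tau q^{-t/2}$. For every level $t$, we have $b_t\le1/H$ and

$$\beta=b_t\sqrt{Kq^t}\ge Bb_t.$$

Resolve the explorer's ties at the start of each episode. This defines a root-to-leaf path, which we call the *plan*. The explorer is in control at the root with probability at least $1-e^{-1/4}>1/5$. A planned pair of level $t$ is therefore visited with conditional probability at least $q^t/5$.

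Give each pair $y$ of the tree a quota $a_y$. If $y$ is the left pair of a fork $v$ where the path to $x$ turns right, set $a_y=\alpha+640/\ell_v^2$. Otherwise set $a_y=\alpha$. By (1), $\sum_ya_y\le N\alpha+1/4$. Consider these events:

- **(E1)** For each $t$, at most $2Kq^t$ episodes reach level $t$.
- **(E2)** When the episodes are divided into consecutive blocks of length $\lceil\alpha K\rceil$, every complete block contains a refit.
- **(E3)** For each pair $y$ of level $t$, the first $\lceil a_yK\rceil$ episodes that plan $y$, if they occur, include at least $a_yKq^t/10$ visits to $y$.
- **(E4)** The first $\lceil K/2\rceil$ episodes that plan leaf $x$, if they occur, include at least $\zeta K/20$ visits to a goal.

By Lemma D.1, (E1)–(E3) fail with total probability at most $34Ne^{-\alpha q^HK/40}\le e^{-\zeta K}$. Event (E4) fails with probability at most $e^{-\zeta K/80}$. Assume that all four hold.

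Call an episode *mature* if each planned pair $y$ was planned in at least $a_yK$ of the episodes used in the current fit. In a mature episode, a planned pair of level $t$ has bonus at most $b_t\sqrt{10/a_y}$.

*Step 1: every mature plan ends at $x$.* Suppose that a mature plan first leaves the path to $x$ at a fork $v$ of level $t$. Unroll the recursion for $\hat Q$ along the plan, dropping the upper clips.

At any level $t'$, the planned bonuses sum to at most $H\sqrt{10/\alpha}\,b_{t'}\le Bb_{t'}/6$. Adding the fork reward gives at most $B^{2M}b_{t'}$. By (E1) and (E3), each planned gate has empirical continuation probability at most $20q/\alpha$. The plan's leaf never reaches a goal. So the levels deeper than $t$ contribute at most

$$B^{2M}b_t\sum_{j\ge1}\big(20\sqrt q/\alpha\big)^j\le b_t,$$

because $20\sqrt q/\alpha\le B^{-2M-1}$.

The fit contains at least $\alpha K$ episodes, of which at most $2Kq$ passed the first gate. Every later sink thus has count at least $\alpha K/2$, and optimistic value at most $H\tau\sqrt{2/\alpha}\le b_t$. The total weight on entering a sink is at most 1.

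Hence the planned action at $v$ has $\hat Q$ at most $2b_t$ plus the planned rewards and bonuses of level $t$. There are two cases.

**The leaf $x$ lies to the left of $v$.** The plan turns right, and

$$\hat Q(\text{right})\le(B/6+2)b_t<Bb_t/4.$$

Since $\tau_v\ge B\tau_x$, we have $\Delta_v\ge Bb_t/2$. If the left pair has positive count, its $\hat Q$ is at least $\Delta_v/2$. Otherwise its $\hat Q$ is $\min(H,\beta)$. Both values are at least $Bb_t/4$, which contradicts the choice of the plan.

**The leaf $x$ lies to the right of $v$.** The plan turns left. Now $\Delta_v\le b_t$, and the larger quota gives

$$\hat Q(\text{left})\le(3+\ell_v/8)b_t<\ell_vb_t/4.$$

The corridor pairs have a common count $m\le2Kq^t$. Their bonus is at least $b_t/2$, and also at least $Hb_t/(m+1)$. Therefore, for $0\le j<\ell_v$,

$$\frac m{m+1}\cdot\frac{jb_t}4+\frac\beta{\sqrt{m+1}}\ge\frac{(j+1)b_t}4.$$

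The right-hand sides are below $H$. Backward induction along the corridor gives $\hat Q(\text{right})\ge\ell_vb_t/4$, again a contradiction.

*Step 2: at least half of the episodes are mature.* By (E2), a fit omits at most $2\lceil\alpha K\rceil\le3\alpha K$ recent episodes. A pair $y$ can thus prevent maturity in at most $a_yK+4\alpha K$ episodes.

The number of episodes that are immature or missing from the final fit is at most $(1/4+8N\alpha)K=K/2$. By Step 1 and (E4), the final fit contains at least $\zeta K/20$ goal visits.

*Step 3: the exploitation policy.* Let $n_1\ge\dots\ge n_k$ be the counts of the pairs on the path from $s_1$ through $x$ to its goal. The goal count $n_k$ is a positive integer. By (E3), all the other counts are at least $\alpha/(10q)\ge H$. A policy leading to $x$ therefore has learned value at least

$$\frac{n_k}{n_k+1}\prod_{i<k}\frac{n_{i+1}}{n_i+1}=\frac{n_k}{n_1}\prod_{i\le k}\frac{n_i}{n_i+1}\ge\frac{n_k}{6K}\ge\frac\zeta{120}.$$

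Every other policy has learned value at most $\zeta/400$. The difference exceeds $\zeta/200$. ∎

**Lemma B.2 (An untuned algorithm must search).** Statement 2 of Theorem 4.2 holds.

*Proof.* Let $n(x)$ be the total number of visits to leaf $x$. Let $\hat x$ be the leaf to which the returned policy leads. On a history possible under $\nu_0$, the likelihood ratio of $\nu_x$ is $(1-\xi_x)^{n(x)}$. Since $\xi_x\le1/2$,

$$\Pr\nolimits_x(\hat x\ne x)\ge\mathbb E_0\big[e^{-2\xi_xn(x)}\mathbf 1\{\hat x\ne x\}\big].\tag{3}$$

Under any behavior, the visit probabilities of a fork's two children sum to $q$ times that of the fork. It follows that $\sum_x\xi_x\mathbb E_0[n(x)]=\zeta K$.

Sum (3) over $x$. Apply Jensen's inequality first to the $M-1$ leaves other than $\hat x$, and then to the expectation. This gives

$$\sum_x\Pr\nolimits_x(\hat x\ne x)\ge(M-1)e^{-2\zeta K/(M-1)}\ge\tfrac M2e^{-4\zeta K/M}.\qquad∎$$

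*Proof of Theorem 4.2.* Put $D=\lceil H/4\rceil$ and $J=\lfloor\log_2(d/310)\rfloor$. Form a spine of $D$ forks, each the left child of the previous one, ending in a leaf. As the right child of each spine fork, attach a complete binary tree of height $J$. Then

$$M=D2^J+1\ge dH/2500.$$

Give spine forks $\ell=100$. In the attached trees, give forks of height $j$ the length $\ell=100j$. Condition (1) holds because $10^{-4}(1+\pi^2/6)<1/2560$.

A spine fork, its corridor and its attached tree contain at most

$$101+\sum_{j=1}^J2^{J-j}(1+100j)+2^J\le303\cdot2^J$$

pairs. Successive copies are shifted by one step, so this also bounds the number of their pairs at any one step. With the few remaining states, the width is at most $310\cdot2^J\le d$.

The number of steps needed is at most $H/2+104+50J(J+1)$. This is at most $H$, since $J+8\le\log_2d$.

Lemmas B.1 and B.2 give the two statements. Some $x$ satisfies statement 2 for infinitely many $K$, so the price is at least $M/320\ge10^{-6}dH$. ∎

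*Proof of Proposition 4.4.* We run Hyper on $\nu_0$ and apply (3). In both cases below, all corridors have length 100, and the tree fits in the given width and horizon.

**Case 1: $\beta_K=o(\sqrt K)$ along a subsequence.** Use a single fork with reward $\Delta$, and let $x$ be its right leaf. For large $K$, the left pair has $\hat Q=H$ while its count is zero. It is then visited with probability at least $pq/2$ per episode.

With probability tending to 1, the left pair enters the fit within $\sqrt K$ episodes, and no gap between refits exceeds $\sqrt K$. From then on, $Q(\text{left})\ge\Delta/2>0=Q(\text{right})$ and $\hat Q(\text{left})\ge\Delta/2$.

If $x$ has count $m\ge1$, then $\hat Q(\text{right})\le2H\beta/\sqrt m$. Indeed, all pairs on the branch through $x$ have count at least $m$. If the corridor's gate has sent $m'$ episodes to the sink, that branch adds at most $H\beta\sqrt{m'}/(m+m')\le H\beta/\sqrt m$.

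Along the subsequence, with probability tending to 1, we therefore have $n(x)=O(\beta^2+\sqrt K)=o(K)$ and $\hat x\ne x$. By (3), Hyper has exponent zero on $\nu_x$. Lemma B.1 gives $e^\star(\nu_x)>0$, so the price is infinite.

**Case 2: $\beta_K\ge c\sqrt K$ for some $c>0$ and all large $K$.** Let the root's left child be a leaf. Let its right child begin a leftward spine of $D=\lceil H/4\rceil$ forks, whose right children are leaves. Let $x$ be the leaf that ends the spine. Require also that $q\le c^2/(4H^2)$.

With probability tending to 1, at most $2Kq$ episodes reach the root. Every pair of the tree then has bonus at least $H$ throughout. On this event, the run coincides with a process, independent of $K$, in which the explorer tosses a fair coin at each fork.

In that process, $Q$ converges almost surely to the true optimal action values of $\nu_0$ on all reachable pairs. At the root, the right action is worth at most

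$$B^{2M}\Delta_{\rm root}\sum_{j\ge1}q^{j/2}<\Delta_{\rm root}.$$

So the exploitation policy eventually always turns left there. From then on, an episode visits $x$ with probability at most $2^{-D-1}q^{t(x)}$.

With probability tending to 1, $\xi_xn(x)\le2^{-D}\zeta K$ and $\hat x\ne x$. By (3), Hyper's exponent on $\nu_x$ is at most $2^{1-D}\zeta$. Lemma B.1 gives $e^\star(\nu_x)\ge\zeta/80$, so the price is at least $2^D/160$. ∎

## C Proof of the Tabular Upper Bound

Fix $\nu=(P,r)$ with $N\le dH$ pairs. Call $P'\in\mathcal P$ *misleading* if some deterministic policy is optimal for $(P',r)$ but not for $\nu$. With the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$, put

$$I(\nu)=\inf_{P'\text{ misleading}}\sum_yW_{P'}(y)\,\mathrm{KL}(P'_y\|P_y).$$

**Lemma C.1 (A limit on tuning).** $e^\star(\nu)\le I(\nu)$.

*Proof.* Fix $p$, $\beta_K\to\infty$ and $\Gamma$. Let $P'$ be misleading, with witness policy $\pi$, and run Hyper on $(P',r)$.

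Fix $m$. For large $K$, a pair whose count in the current fit is at most $m$ has $\hat Q=H$. At each visit to its state, it is then played with conditional probability at least $p/d$. Refits occur at geometric intervals. By induction over the steps, the time at which a reachable pair's fitted count exceeds any given constant is bounded in probability, uniformly in large $K$.

Hence all reachable counts tend to infinity in probability. By the strong law for each pair's successive transitions, all learned values converge in probability to their values under $(P',r)$. In particular, the learned value of $\pi$ exceeds $V(s_1)-\Gamma$ with probability tending to 1.

That event is a failure for $\nu$. Apply Lemma D.2 with $\mathbb E'[n(y)]\le KW_{P'}(y)$. ∎

**Lemma C.2 (Covering policy).** For every $F\in\mathcal P$, the maximizer $\sigma=\sigma_\eta(F)$ is unique. It is continuous in $F$, and $w^\sigma_{F^\eta}(y)\ge W_{F^\eta}(y)/N$ for all $y$.

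*Proof.* We may discard all step-1 states other than $s_1$. The occupancies under $F^\eta$ then form a polytope that contains a positive vector. The strictly concave function $\sum_y\log w(y)$ has a unique maximizer $w$ there, and a positive occupancy determines its policy. A unique maximizer of a jointly continuous function over a compact set is continuous in the parameter.

First-order optimality gives $\sum_yw'(y)/w(y)\le N$ for every occupancy $w'$. The coverage bound follows. ∎

Call $j$ *heavy* if $\lambda_j\ge T^{3/4}$. For such $j$, put $\bar z_j=\lambda_j^{-1}\sum_t\omega_j(F_t)z_t$, and write $\bar z_j(s)=\sum_a\bar z_j(s,a)$.

**Lemma C.3 (Calibration on every run).** Uniformly over runs and heavy $j$, as $K\to\infty$,

$$\bar z_j(y,s')=\bar z_j(y)P^j_y(s')+o(1),\qquad\bar z_j(s,a)=\bar z_j(s)\,\sigma_\eta(P^j)(a|s)+o(1).$$

*Proof.* Let $E_t(y,\cdot)=z_t(y,\cdot)-z_t(y)F_{t,y}$. Since $\mathcal P$ is a product, the forecast inequality holds for each row separately. Applying it to the batch's empirical rows gives $\langle G(F_t),E_t\rangle\le0$.

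Also $|E_t|_2\le2H$. So each batch increases $\sum_j|R_j|_2^2$ by at most $4H^2$, and finally $|R_j|_2\le2H\sqrt T$. The first error is thus at most $\eta+2HT^{-1/4}$.

At the $i$-th visit to a state, the quantities maximized in the covering step sum to 1, so the largest is positive. No action's count can therefore exceed $i\sigma(a|s)+1$. As the counts sum to $i$, each is within $d$ of $i\sigma(a|s)$. The second error is at most $\eta+d/m$. ∎

*Proof of Theorem 4.3.* We may assume $I(\nu)>0$. Fix $0<c<I(\nu)/N$. Define the nonnegative, convex and lower semicontinuous function

$$\mathcal D(z)=\sum_{y,s'}z(y,s')\log\frac{z(y,s')}{z(y)P_y(s')}.$$

We claim that for large $K$, on every run, each heavy $j$ with a suboptimal $\pi_j$ has $\mathcal D(\bar z_j)\ge c$.

If not, take counterexamples with $K\to\infty$. Pass to a subsequence on which $\pi_j=\pi$ and the set of visited pairs are constant, and on which $P^j\to P'$, $\sigma_\eta(P^j)\to\sigma'$ and $\bar z_j\to z'$. Each $\bar z_j$ is a unit flow from $s_1$. By Lemma C.3, $z'$ is the flow of $\sigma'$ under $P'$. By Lemma C.2 and continuity, $z'(y)\ge W_{P'}(y)/N$.

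In particular, every pair reachable under $P'$ has been visited, so its reward is known. By continuity, $\pi$ is optimal for $(P',r)$. Thus $P'$ is misleading, and

$$\liminf\mathcal D(\bar z_j)\ge\mathcal D(z')=\sum_yz'(y)\,\mathrm{KL}(P'_y\|P_y)\ge I(\nu)/N>c.$$

This contradiction proves the claim.

Suppose that the optimal $\pi_j$ carry more than half of the total weight $T$. By uniqueness, they win the vote at every state that the optimal policy visits, and the output is optimal. An error therefore requires weight at least $T/2$ on suboptimal policies.

The indices that are not heavy have total weight at most $T^{7/8}$. By convexity, an error implies

$$\sum_t\mathcal D(z_t)\ge\sum_{j\text{ heavy}}\lambda_j\mathcal D(\bar z_j)\ge c\,(T/2-T^{7/8}).$$

Any fixed sequence $(z_1,\dots,z_T)$ occurs with probability at most $\exp(-m\sum_t\mathcal D(z_t))$. To see this, compare with the environment that uses the empirical kernel of $z_t$ during batch $t$. On that event, the likelihood ratio equals this exponential.

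There are at most $(m+1)^{NdT}=e^{o(K)}$ such sequences, and $mT/K\to1$. So Algorithm 1 has exponent at least $c/2$. Letting $c\uparrow I(\nu)/N$ and using Lemma C.1 gives exponent at least $e^\star(\nu)/(2dH)$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Chernoff bounds).** Let $X$ be a sum of $m$ adapted indicators, and let $\mu=ms$.

- If each has conditional probability at least $s$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.
- If each has conditional probability at most $s$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$, and $\Pr(X\ge t)\le(e\mu/t)^t$ for $t\ge\mu$.

These follow from the standard binomial bounds by stochastic domination. When fewer than $m$ trials occur, we complete the sequence with independent coins of bias $s$.

**Lemma D.2 (Change of measure; see [17]).** Run one algorithm on two MDPs that differ only in their kernels $P'$ and $P$. Let $n(y)$ be the total number of visits to $y$. For any event $E$,

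$$\Pr{}'(E)\log\frac1{\Pr(E)}\le\log2+\sum_y\mathbb E'[n(y)]\,\mathrm{KL}(P'_y\|P_y).$$

*Proof.* By the chain rule, the sum is the divergence between the laws of the two runs. Apply data processing to the indicator of $E$, and use $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. ∎

**Lemma D.3 (Ridge regression).** Let $\Lambda=I+\sum_i\phi_i\phi_i^\top$ and $\|v\|^2=v^\top\Lambda^{-1}v$.

(i) For any sequence $f$, $\big|v^\top\Lambda^{-1}\sum_i\phi_if_i\big|\le\|v\|\,|f|_2$.

(ii) If $f_i=w^\top\phi_i$, then $v^\top\Lambda^{-1}\sum_i\phi_if_i$ is within $|w|_2\|v\|$ of $w^\top v$.

(iii) The average $\bar\phi$ of any $m$ of the $\phi_i$ satisfies $\|\bar\phi\|\le m^{-1/2}$.

*Proof.* For (i), use Cauchy–Schwarz and $\sum_i(v^\top\Lambda^{-1}\phi_i)^2\le\|v\|^2$. For (ii), the difference is $v^\top\Lambda^{-1}w$, and $\Lambda\succeq I$. For (iii), use $\Lambda\succeq m\bar\phi\bar\phi^\top$. ∎
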